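# Stability of fitted value iteration in over-parameterized models: On-policy divergence and its removal by resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based reinforcement learning repeatedly fits a large model to a new batch of bootstrapped targets. On-policy sampling is the classical safeguard against divergence, but whether it works when every batch is fitted exactly has remained open. We show that it does not. We first consider a general kernel and any Markov chain whose transition density is bounded above and below. Unless overfitting on a single batch vanishes, the mean squared error of warm-started fitted value iteration grows exponentially once the discount factor is close to one. This covers the neural tangent kernel of deep ReLU networks for all large batch sizes, with a realizable value function and no reward noise. Next, for Gaussian features with arbitrary linear dynamics, we identify one number that separates almost sure convergence from almost sure divergence, up to a window of order $N^{-1/2}$ for batch size $N$. For eigenvalues $i^{-a}$ and independent states, the critical discount tends to $\sqrt{2^{1/a}-1}$. The expected iterate always converges, so an analysis of expected updates cannot detect this instability. Finally, we find sharp conditions under which resetting the model or damping the update gives stability at every discount.

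## 1 Introduction

Many reinforcement learning algorithms estimate a value function by a sequence of regressions. They collect transitions, compute targets from a frozen copy of the model, and train the model on those targets. This scheme, fitted value iteration (FVI), can diverge. The usual explanation is the "deadly triad" of function approximation, bootstrapping and off-policy data (Baird, 1995; Sutton & Barto, 2018). For linear models, removing the last ingredient is the standard cure: under the stationary distribution, the projected Bellman operator is a contraction (Tsitsiklis & Van Roy, 1997).

That argument requires each regression to be close to a population projection. A network with more parameters than samples behaves differently. It interpolates the batch, and the interpolant depends on where training starts. Existing guarantees for such models assume small steps, expected updates, or one fixed data set. They leave a basic question open: *is on-policy FVI stable when each iteration interpolates a fresh batch?* In practice, heavy training on the collected data can make values diverge (Hussing et al., 2024), and periodically resetting the network helps (Nikishin et al., 2022; D'Oro et al., 2023).

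We answer this question in the kernel regime. First, we prove on-policy divergence for every kernel whose overfitting does not vanish and every chain with a transition density bounded above and below. Wide ReLU networks are an example, and larger batches do not help (Section 4).

Second, we locate the transition for Gaussian features. The criterion is dimension-free and describes individual trajectories over infinitely many iterations. It implies that every uniformly mixing linear dynamics becomes unstable at some discount below one (Sections 5 and 5.1).

Finally, we determine when resets and damping remove the instability (Sections 4.2 and 5.2). To our knowledge, these are the first results in which on-policy FVI provably diverges with warm starts and is stable with resets.

## 2 Related work

**Method of analysis.** The error of one ridgeless regression was computed by the replica method by Bordelon et al. (2020). Rigorous treatments include Hastie et al. (2022), Han & Xu (2023) and Cheng & Montanari (2024). Karakida & Akaho (2022) obtained a replica formula for an arbitrary diagonal quadratic form of the fitted weights. Iterating it over supervised tasks gave them a diagonal-plus-rank-one recursion. Our Lemma 5 proves such a formula for general quadratic forms, with fluctuation bounds, and our recursion (8) reduces to theirs at discount zero. The overfitting estimate behind Corollary 3 follows the bump-function argument of Rakhlin & Zhai (2019) and Buchholz (2022).

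**Stability of value iteration.** Bounds for FVI with fresh batches require a function class that is small relative to the batch (Munos & Szepesvári, 2008; Fan et al., 2020). Van der Laan & Kallus (2026) restore contraction off-policy by reweighting the regression. On-policy temporal difference (TD) learning converges for wide networks with small steps (Cai et al., 2019; Agazzi & Lu, 2021). Bordelon et al. (2023) derived TD learning curves for Gaussian features.

The closest works are Xiao et al. (2022) and Che et al. (2024), who study over-parameterized linear models. The latter prove that target networks and over-parameterization ensure convergence for expected updates and for a fixed batch of complete trajectories. Our results show that this conclusion does not extend to resampled transitions, even on-policy.

Divergence without distribution shift is known for a specially constructed nonlinear model (Tsitsiklis & Van Roy, 1997), for overly large constant steps (Lakshminarayanan & Szepesvári, 2018), and in simulations on a fixed small sample (Wang et al., 2021). In our setting the model is linear, no update overshoots its targets, the data are always fresh, and the batch may be arbitrarily large.

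## 3 Preliminaries

### 3.1 Fitted value iteration in the kernel regime

A fixed policy induces a transition kernel $\mathsf P$ with stationary distribution $\mu$. The discount factor is $\gamma\in(0,1)$. Value estimates belong to the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of a kernel $\Theta$.

Each iteration draws $N$ new independent transitions $s_i\sim\mu$, $s_i'\sim\mathsf P(s_i,\cdot)$, with rewards $r_i$. Assume that $K=[\Theta(s_i,s_j)]$ is almost surely invertible, and define the cardinal functions
$$b_i=\sum_j (K^{-1})_{ij}\Theta(s_j,\cdot),\qquad b_i(s_j)=\delta_{ij},\qquad \sum_i\|b_i\|_{\mathcal H}^2=\operatorname{tr}K^{-1}.$$
Gradient descent on frozen targets, run to convergence, adds the minimum-norm correction to its starting point. This includes infinitely wide networks, where $\Theta$ is the neural tangent kernel (NTK) of Jacot et al. (2018). Starting from the current model or from zero gives, respectively,
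$$\text{warm start:}\qquad f_{t+1}=f_t+\alpha\sum_i\big(r_i+\gamma f_t(s_i')-f_t(s_i)\big)b_i,\tag{1}$$
$$\text{reset:}\qquad f_{t+1}=\sum_i\big(r_i+\gamma f_t(s_i')\big)b_i.\tag{2}$$
Exact fitting is $\alpha=1$. We also allow damping, $0<\alpha<1$, which is the linearized form of the update of Achiam et al. (2019).

We take the rewards $r_i=f^\star(s_i)-\gamma f^\star(s_i')$ with $f^\star\in\mathcal H$. Then $f^\star$ is the value function and its TD errors vanish. Under (1), the error $e_t=f_t-f^\star$ obeys
$$e_{t+1}=e_t+\alpha\sum_i\big(\gamma e_t(s_i')-e_t(s_i)\big)b_i.\tag{3}$$
Independent centered reward noise would only increase its mean square.

We measure overfitting on a single batch by
$$\varepsilon_N(s)=N\,\mathbb E[\operatorname{Var}_\mu(b_1)\mid s_1=s],\qquad \mathcal E_N=\Big(\int\sqrt{\varepsilon_N}\,d\mu\Big)^2.$$
For a rotation-invariant model on the sphere, $\mathcal E_N$ is the expected variance, over test states, of the interpolant of unit label noise. Benign overfitting (Bartlett et al., 2020) requires $\mathcal E_N\to0$.

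**Remark (a single transition is safe).** If $N=1$, $\alpha=1$ and $\Theta(s,s)=1$, then $\|e_{t+1}\|_{\mathcal H}^2=\|e_t\|_{\mathcal H}^2-e_t(s)^2+\gamma^2e_t(s')^2$. By stationarity, $\sum_t\mathbb E\|e_t\|_{L^2(\mu)}^2\le\|e_0\|_{\mathcal H}^2/(1-\gamma^2)$ for every chain. The instability below comes from fitting many transitions at once.

### 3.2 Gaussian features

For exact thresholds we use states $z\sim\mathcal N(0,I_D)$ with $N<D<\infty$ and dynamics
$$z'=R^\top z+(I-R^\top R)^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I_D),\quad\|R\|\le1.$$
The kernel is $z^\top\Lambda\tilde z$ with $\Lambda=\operatorname{diag}(\eta_i)\succ0$. We identify the function $z\mapsto e^\top z$ with the vector $e$, so its $L^2(\mu)$ norm is $|e|$. If the rows of $Z\in\mathbb R^{N\times D}$ are the sampled states, the cardinal functions are the columns of $H=\Lambda Z^\top(Z\Lambda Z^\top)^{-1}$. Put
$$L=\mathbb E[HZ]=\operatorname{diag}(l_i),\qquad \chi=\frac1N\sum_il_i^2.$$
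The matrix $L$ is diagonal by the sign symmetry of the columns of $Z$. Since $\Lambda^{-1/2}HZ\Lambda^{1/2}$ is an orthogonal projection of rank $N$, we have $0<l_i<1$ and $\sum_il_i=N$.

Let $\bar l_i=\eta_i/(\eta_i+\kappa)$, where $\kappa>0$ solves $\sum_i\bar l_i=N$. These are the usual approximations of $l_i$. Our only assumption on the spectrum keeps the model away from a double-descent peak:
$$\sum_i\bar l_i(1-\bar l_i)\ge cN.\tag{4}$$

## 4 Divergence for general kernels

In this section $\alpha=1$.

**Theorem 1.** *Let $\Theta$ be a bounded measurable kernel with separable RKHS. Let $N\ge3$ and $\mathbb E\operatorname{tr}K^{-1}<\infty$. Suppose that $\mathsf P(s,ds')=\pi(s,s')\mu(ds')$ with $0<p\le\pi\le1/p$, and set*
$$g_*=1+\frac{p^3\min(\mathcal E_N,1)}{208}-\frac5{p^2N}.$$
*If $\gamma^2g_*>1$, then for every $e_0\in\mathcal H$ with $\operatorname{Var}_\mu(e_0)>0$ there are $c_0>0$ and $\lambda>1$ such that*
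$$\mathbb E\|e_t\|_{L^2(\mu)}^2\ge c_0\lambda^t\qquad(t=0,1,\dots).$$

The proof is in Section A. The randomness of $s_i'$ turns the current error into label noise. The model interpolates this noise and carries it into later iterations, where it creates new label noise. We measure each function by the total noise it will create. Because one fit changes only $N$ directions, the resulting norm satisfies a trace constraint.

The following lemma shows that cardinal functions cannot be short in such a norm. For $0\le\varphi\in L^1(\mu)$, define the quadratic form
$$q_\varphi(e)=\int\varphi(s)\operatorname{Var}_{\mathsf P(s,\cdot)}(e)\,d\mu(s).$$

**Lemma 2.** *Take $\Theta$, $N$ and $\mathsf P$ as in Theorem 1. Let $\mathcal K\subset\mathcal H$ be a separable RKHS with its own norm and a bounded kernel, containing the $b_i$ almost surely. Suppose that*
$$N\,\mathbb E[\|b_1\|_{\mathcal K}^2\mid s_1]=g\,\varphi(s_1),\qquad\varphi>0,\quad\textstyle\int\varphi\,d\mu=1.$$
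*If $q_\varphi$ has operator norm at most $1$ and trace at most $N$ on $\mathcal K$, then $g\ge g_*$.*

### 4.1 Wide ReLU networks

**Corollary 3.** *Let the state space be $\mathbb S^d$, and let $\mathcal H$ be the Sobolev space $H^\nu(\mathbb S^d)$, $d/2<\nu<d$, with any equivalent Hilbert norm. Let the chain have a transition density bounded above and away from zero. Then there are $\gamma_0<1$ and $N_0$ such that, for all $\gamma>\gamma_0$ and all $N\ge N_0$, the mean squared error of (1) grows exponentially from every nonconstant $e_0\in\mathcal H$.*

The NTK of a fully connected ReLU network with at least two hidden layers has RKHS $H^{(d+1)/2}(\mathbb S^d)$ (Bietti & Bach, 2021; Chen & Xu, 2021). The corollary therefore applies to it for every $d\ge2$. The chain may be, for example, Brownian motion observed at any fixed time step. Since $\gamma_0$ does not depend on $N$, more data per iteration does not restore stability.

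### 4.2 A kernel for which resets remove the divergence

On the circle, consider the norm
$$\|f\|_{\mathcal H}^2=\int f^2+\iint\frac{(f(x)-f(y))^2}{|x-y|^{5/2}}\,dx\,dy.$$
It is equivalent to the $H^{3/4}$ norm, so warm starts diverge by Corollary 3.

Clipping a function to a symmetric interval does not increase this norm. The minimum-norm interpolant is unique, so it is bounded by the largest absolute label. This is the non-expansion property used by Gordon (1995). With zero rewards, the reset iteration (2) thus satisfies $\|e_t\|_\infty\le\gamma^t\|e_0\|_\infty$ on every trajectory. The two algorithms use the same model, data and loss, and differ only in where each regression starts.

## 5 Critical discount for Gaussian features

In the model of Section 3.2, define
$$B=I-\gamma R,\qquad F=I-\alpha LB,\qquad W=B^\top(I-L)^2B+\gamma^2(I-R^\top R).\tag{5}$$
We have $\mathbb Ee_t=F^te_0$, and $F^t\to0$ for every $\gamma<1$ (Section B.1). The behavior of the actual iterates is decided by the *gain*
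$$G=\frac{\alpha^2\operatorname{tr}(ML^2)}{N(1-\chi)},\qquad M=\sum_{n\ge0}(F^n)^\top WF^n.\tag{6}$$

**Theorem 4.** *For each $c>0$ there are $C,N_0$, depending only on $c$, such that the following holds for (3) whenever $N\ge N_0$ and (4) is satisfied.*

1. *If $G\le1-C/\sqrt N$, then $e_t\to0$ exponentially fast, almost surely and in mean square.*
2. *If $G\ge1+C/\sqrt N$ and $\gamma^2(1-\|R\|^2)\ge c$, then $|e_t|\to\infty$ exponentially fast, almost surely, for every $e_0\ne0$.*

The proof is in Section B. It rests on a description of one fit.

**Lemma 5.** *Assume (4) and $N\ge N_0(c)$. Then, with $C=C(c)$,*
$$|l_i-\bar l_i|\le CN^{-1/2}\,\bar l_i(1-\bar l_i).$$
*For $v\in\mathbb R^D$, $\sigma\ge0$ and independent $\xi\sim\mathcal N(0,I_N)$, write*
$$H(Zv+\sigma\xi)=Lv+L^{1/2}\zeta,\qquad w=|(I-L)v|^2+\sigma^2.$$
*Then $\mathbb E\zeta=0$. For every vector $u$ and every symmetric $A$ with $\|A\|\le1$,*
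$$\mathbb E(u^\top\zeta)^2\le\frac{Cw|u|^2}N,\qquad \mathbb E\Big(\zeta^\top A\zeta-\frac{w\operatorname{tr}(AL)}{N(1-\chi)}\Big)^2\le\frac{Cw^2}N.\tag{7}$$

**Meaning of the gain.** To leading order, the lemma gives the following recursion for $\Sigma_t=\mathbb E\,e_te_t^\top$:
$$\Sigma_{t+1}\approx F\Sigma_tF^\top+\frac{\alpha^2\operatorname{tr}(W\Sigma_t)}{N(1-\chi)}L^2.\tag{8}$$
The first term is stable and the second is a rank-one feedback. The gain is the total effective label noise produced by one unit of such noise.

### 5.1 Transition from convergence to divergence

The gain exceeds one at long horizons even if the dynamics is not reversible and does not commute with the kernel.

**Theorem 6.** *Let $\alpha=1$ and $\|R\|\le\rho<1$. For every spectrum and batch size,*
$$(1-\chi)(G-1)\ge\frac{1-\rho}2\,\chi-\frac{1-\gamma^2}{1-\rho^2}.$$
*In particular, $G\ge1+(1-\rho)\chi/4$ whenever $1-\gamma\le\chi(1-\rho)^2/8$.*

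See Section C for the proof. Suppose that $\rho$ is fixed, (4) holds, and $\chi$ stays away from zero. Then Theorem 4 gives almost sure divergence at these discounts for all large $N$.

**Independent states.** For $R=0$ and $\alpha=1$, the transition occurs within $O(N^{-1/2})$ of the discount $\gamma_c$ given by
$$\gamma_c^2=\frac N{\sum_il_i/(2-l_i)}-1\ \le\ 1-\chi.\tag{9}$$
For isotropic features this is $1-N/D$.

**Power-law spectra.** Let $\eta_i=i^{-a}$ with $a>1$, and let $N\to\infty$ and $D/N\to\infty$. Then
$$\chi\to1-\frac1a,\qquad\gamma_c\to\sqrt{2^{1/a}-1}.\tag{10}$$
Section D derives (9) and (10). The ReLU NTK on $\mathbb S^{20}$ has exponent $a=21/20$. Gaussian features with that exponent have $\gamma_c\approx0.967$, below the customary discount $0.99$.

### 5.2 Stabilization by resets and damping

Assume (4) and $N\ge N_0(c)$. Let $E^\star=\mathbb E|(I-HZ)f^\star|^2$ be the error of supervised interpolation from $N$ exact values of $f^\star$.

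**Proposition 7 (resets).** *If $\chi\le1/2-C/\sqrt N$, then for every $R$ and $\gamma<1$, iteration (2) satisfies*
$$\sqrt{\mathbb E|e_t|^2}\le\gamma^t|e_0|+\frac{\sqrt{E^\star}}{1-\gamma}.$$
*If $\chi\ge1/2+C/\sqrt N$, it diverges in mean square for $R=0$, $e_0\neq0$ and $\gamma$ close to one.*

**Proposition 8 (damping).** *If $\alpha\le(1-\chi)(1-C/\sqrt N)$, then (1) converges almost surely for every $R$ and $\gamma<1$. Conversely, for each $\delta>0$ there are $\gamma,\rho\in(0,1)$ such that, for $R=\rho I$ and $N\ge N_0(c,\delta)$, every $\alpha\ge(1+\delta)(1-\chi)$ gives almost sure divergence from $e_0\neq0$.*

Both are proved in Section D. For power laws with $1<a<2$ and large batches, warm starts diverge at long horizons for every uniformly mixing dynamics, whereas resets are stable at all horizons. The largest damping factor that is safe for all dynamics is asymptotically $1/a$.

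## 6 Discussion

On-policy sampling, a realizable value function and frozen targets do not make interpolating FVI stable. Overfitting that is mild in one regression accumulates under warm starts and returns through the targets. Resets discard this accumulated error, at the price of the error floor in Proposition 7. Damping retains exact convergence.

For general kernels, we prove divergence of the mean squared error, and the constant in Theorem 1 is not sharp. The almost sure statements and exact thresholds are proved for Gaussian features only. All results concern policy evaluation with a fixed kernel and independent batches. Feature learning and overlapping replay batches remain to be analyzed.

# Supplementary Materials

## A General kernels

### A.1 Notations

A variance is a minimum over centering constants. The bounds on $\pi$ therefore give
$$p\|\varphi\|_1\operatorname{Var}_\mu(e)\le q_\varphi(e)\le p^{-1}\|\varphi\|_1\operatorname{Var}_\mu(e).\tag{S.1}$$
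Averaging (3) over the next states gives the random linear map
$$Je=e+\sum_i\big(\gamma\,\mathsf Pe(s_i)-e(s_i)\big)b_i.$$
The function $e-\sum_ie(s_i)b_i$ is the projection of $e$ onto the orthogonal complement of the $b_i$ in $\mathcal H$. Hence
$$\mathbb E\|Je\|_{\mathcal H}^2\le\|e\|_{\mathcal H}^2+\langle e,Te\rangle_{\mathcal H},\qquad\langle e,Te\rangle_{\mathcal H}:=\mathbb E\Big\|\sum_i\mathsf Pe(s_i)b_i\Big\|_{\mathcal H}^2.\tag{S.2}$$
Here $\operatorname{tr}T\le N\sup_s\Theta(s,s)\,\mathbb E\operatorname{tr}K^{-1}<\infty$.

For independent copies $J_1,J_2,\dots$ of $J$, put
$$m_{\varphi,n}(e)=\mathbb E\,q_\varphi(J_n\cdots J_1e),\qquad \mathcal G_n\varphi(s)=N\,\mathbb E[m_{\varphi,n}(b_1)\mid s_1=s],\qquad\mathcal G=\sum_{n\ge0}\mathcal G_n,$$
with $m_{\varphi,0}=q_\varphi$. Each $m_{\varphi,n}$ is a bounded quadratic form on $\mathcal H$, so $\mathcal G_n\varphi\in L^1(\mu)$.

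Given $e_t$ and the $s_i$, the variables $e_t(s_i')-\mathsf Pe_t(s_i)$ are independent and centered. This gives the exact identity
$$\mathbb E[m_{\varphi,n}(e_{t+1})\mid e_t]=m_{\varphi,n+1}(e_t)+\gamma^2q_{\mathcal G_n\varphi}(e_t).\tag{S.3}$$

### A.2 Proof of Theorem 1

The hypothesis $\gamma^2g_*>1$ forces $\mathcal E_N>0$. By (S.1), $\mathcal G_0\varphi\ne0$ whenever $\varphi\ne0$.

**Step 1: a criterion for growth.** Suppose that, for some nonzero $\varphi\ge0$, integer $k$ and $\theta>1$,
$$\gamma^2q_\psi\ge\theta q_\varphi,\qquad\text{where }\psi=\sum_{n<k}\mathcal G_n\varphi.\tag{S.4}$$
Put $\lambda=\theta^{1/k}$ and $\Phi=\sum_{n<k}\lambda^{-n-1}m_{\varphi,n}$. By (S.3),
$$\mathbb E[\Phi(e_{t+1})\mid e_t]\ge\lambda\Phi(e_t)-q_\varphi(e_t)+\gamma^2\lambda^{-k}q_\psi(e_t)\ge\lambda\Phi(e_t).$$
Thus $\mathbb E\Phi(e_t)\ge\lambda^t\Phi(e_0)$, and $\Phi(e_0)>0$.

Let $v_t=\mathbb E\,q_\varphi(e_t)$. By (S.3), $\mathbb E\,m_{\varphi,n}(e_t)\le v_{t+n}$. By (S.3) and (S.1), $v_{t+1}\ge c'v_t$ for some $c'>0$. Hence every $v_t$ is positive and $\mathbb E\Phi(e_t)\le C'v_{t+k}$. With (S.1), this proves the conclusion of the theorem. It remains to establish (S.4).

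**Step 2: an eigenfunction.** If $\|\mathcal G1\|_1=\infty$, then (S.1) gives (S.4) for $\varphi=1$ and large $k$. Otherwise, (S.1) shows that
$$p^2\|\varphi\|_1\,\mathcal G1\le\mathcal G\varphi\le p^{-2}\|\varphi\|_1\,\mathcal G1\qquad(\varphi\ge0).$$
A positive operator on $L^1$ with such two-sided bounds has a nonnegative eigenfunction with positive eigenvalue (Birkhoff, 1957). Fix $\varphi$ with $\mathcal G\varphi=g\varphi$ and $\|\varphi\|_1=1$.

As $k\to\infty$, $\psi\to g\varphi$ in $L^1$. By (S.1), $q_\psi\ge(g-o(1))q_\varphi$. So (S.4) follows once we prove $g\ge g_*$.

**Step 3: the trace constraint.** Let $m=\sum_nm_{\varphi,n}$ and $\mathcal D=\{e\in\mathcal H:m(e)<\infty\}$. Since $\mathbb E\,m(b_1)=g/N$, all $b_i$ lie in $\mathcal D$ almost surely. Also $m(e)=q_\varphi(e)+\mathbb E\,m(Je)$.

For $\epsilon>0$, equip $\mathcal D$ with $\|e\|_\epsilon^2=m(e)+\epsilon\|e\|_{\mathcal H}^2$. This space is isometric to a closed subspace of a countable direct sum of copies of $\mathcal H$. It is therefore a separable RKHS with bounded kernel, and $q_\varphi\le\|\cdot\|_\epsilon^2$.

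Let $\Pi$ be the orthogonal projection in this space onto the span of the $b_i$. Since $Je-e$ lies in that span, $\|Je\|_\epsilon^2\ge\|e\|_\epsilon^2-\|\Pi e\|_\epsilon^2$. Using (S.2),
$$q_\varphi(e)=m(e)-\mathbb E\,m(Je)\le\mathbb E\|\Pi e\|_\epsilon^2+\epsilon\langle e,Te\rangle_{\mathcal H}.$$
The form $q_\varphi$ vanishes on $\mathcal D_0=\{m=0\}$. The orthogonal complement $\mathcal D_1$ of $\mathcal D_0$ consists of the elements of $\mathcal D$ that are $\mathcal H$-orthogonal to $\mathcal D_0$. Summing over an orthonormal basis $(u_j)$ of $\mathcal D_1$ gives
$$\operatorname{tr}q_\varphi\le N+\epsilon\sum_j\langle u_j,Tu_j\rangle_{\mathcal H}.\tag{S.5}$$

We claim that the last term vanishes as $\epsilon\to0$. For $f\in\mathcal H$,
$$\epsilon\sum_j\langle u_j,f\rangle_{\mathcal H}^2=\sup_{0\neq e\in\mathcal D_1}\frac{\epsilon\langle e,f\rangle_{\mathcal H}^2}{m(e)+\epsilon\|e\|_{\mathcal H}^2}\le\|f\|_{\mathcal H}^2.$$
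If this did not tend to zero, there would be $\mathcal H$-unit vectors $e^{(j)}\in\mathcal D_1$ with $m(e^{(j)})\to0$ and $|\langle e^{(j)},f\rangle_{\mathcal H}|$ bounded below. A weak limit point would be nonzero and orthogonal to $\mathcal D_0$. It would also belong to $\mathcal D_0$, because $m$ is convex and lower semicontinuous. This is impossible. Since $T$ has finite trace, dominated convergence proves the claim.

**Step 4: conclusion.** Write $N\,\mathbb E[\|b_1\|_\epsilon^2\mid s_1]=g_\epsilon\varphi_\epsilon(s_1)$ with $\|\varphi_\epsilon\|_1=1$. Then $\varphi_\epsilon>0$. Since $\mathbb E\operatorname{tr}K^{-1}<\infty$, we have $g_\epsilon\to g$ and $\varphi_\epsilon\to\varphi$ in $L^1$. By (S.1), $q_{\varphi_\epsilon}\le(1+o(1))q_\varphi$.

By (S.5), multiplying $\|\cdot\|_\epsilon^2$ by a factor $1+o(1)$ makes the hypotheses of Lemma 2 hold for $\varphi_\epsilon$. Letting $\epsilon\to0$ gives $g\ge g_*$. ∎

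### A.3 Proof of Lemma 2

We may assume $g\le2$. All norms and inner products here are those of $\mathcal K$. Let $x(s)$ be its feature map minus its $\mu$-mean, and let $S$ be the covariance operator. Thus $\langle e,Se\rangle=\operatorname{Var}_\mu(e)$. By (S.1), $\|S\|\le1/p$ and $\operatorname{tr}S\le N/p$.

Put $\omega(s')=\int\varphi(s)\pi(s,s')\,d\mu(s)$. Then $p\le\omega\le1/p$ and $\int\omega\,d\mu=1$. Write $x_i=x(s_i)$, $\omega_1=\omega(s_1)$ and
$$\tilde b=\frac{b_1}{\sqrt{\varphi(s_1)}},\qquad\Delta=\tilde b-\frac{\sqrt{\omega_1}}Nx_1,\qquad\delta=N\,\mathbb E\|\Delta\|^2.$$

**Upper bound on $\delta$.** For unit $e$ we have $\langle e,\mathsf Px(s)\rangle^2\le p^{-1}\langle e,Se\rangle\le p^{-2}$. Therefore
$$\int\omega\|x\|^2d\mu=\operatorname{tr}q_\varphi+\int\varphi\|\mathsf Px\|^2d\mu\le N+p^{-2}.$$
Let $\bar x$ be the average of $x_2,\dots,x_N$. It is centered and independent of $s_1$, with $\mathbb E\|\bar x\|^2\le2/p$. Interpolation gives $\langle b_1,x_1-\bar x\rangle=1$. Expanding the square,
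$$N\,\mathbb E\Big\|\tilde b-\frac{\sqrt{\omega_1}}N(x_1-\bar x)\Big\|^2\le g-2\int\sqrt{\omega/\varphi}\,d\mu+1+\frac3{p^2N}.$$
In particular $\varphi^{-1/2}$ is integrable, and hence so is $\log\varphi$.

Stationarity means that $\int\pi(s,s')\,d\mu(s)=1$ for almost every $s'$. Jensen's inequality then gives $\int\log\omega\,d\mu\ge\int\log\varphi\,d\mu$. A second application gives $\int\sqrt{\omega/\varphi}\,d\mu\ge1$. Removing $\bar x$ with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, we obtain
$$\delta\le2(g-1)+\frac{10}{p^2N}.\tag{S.6}$$

**Truncation.** Since $\sqrt{\omega_1}x_1/N=\tilde b-\Delta$ and $N\,\mathbb E[\|\tilde b\|^2\mid s_1]=g\le2$,
$$p\|x_1\|^2/N\le4+2N\,\mathbb E[\|\Delta\|^2\mid s_1].$$
It follows that $\mathbb E[\|x_1\|^2;\ \|x_1\|^2>8N/p]\le4N\delta/p$.

Let $n=\lfloor(N-1)/2\rfloor\ge N/4$. For $j=1,\dots,n$, put
$$y_j=(x_{2j}-x_{2j+1})/\sqrt2,\qquad\hat y_j=y_j\mathbf 1\{\|y_j\|^2\le16N/p\}.$$
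Each $y_j$ has second moment operator $S$. Let $S_0\preceq S$ be that of $\hat y_j$. Since $\|y_j\|^2\le2\max(\|x_{2j}\|^2,\|x_{2j+1}\|^2)$,
$$\operatorname{tr}(S-S_0)\le16N\delta/p.\tag{S.7}$$

**Lower bound on $\delta$.** Let $\tau=\operatorname{tr}(SS_0)$ and $u=\sum_j\langle\hat y_j,x_1\rangle\hat y_j$. Then $\langle x_1,u\rangle\ge0$, and independence gives
$$\mathbb E\langle x_1,u\rangle=n\tau,\qquad\mathbb E\|u\|^2\le\frac{16nN\tau}p+n^2\operatorname{tr}(SS_0^2)\le\frac{17nN\tau}p.$$
Because $b_1$ vanishes at the other sample points, $\langle\tilde b,u\rangle=0$. Thus
$$\sqrt p\,n\tau\le\mathbb E\sqrt{\omega_1}\langle x_1,u\rangle=-N\,\mathbb E\langle\Delta,u\rangle\le\sqrt{N\delta}\,\sqrt{17nN\tau/p}.$$
This gives $\tau\le68N\delta/p^2$. With (S.7), we get $\operatorname{tr}S^2\le84N\delta/p^2$.

By Cauchy–Schwarz, $\mathcal E_N\le\int(\varepsilon_N/\varphi)\,d\mu=N\,\mathbb E\langle\tilde b,S\tilde b\rangle$. The triangle inequality now yields
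$$\sqrt{\mathcal E_N}\le\sqrt{\frac\delta p}+\sqrt{\frac{\operatorname{tr}S^2}{pN}}\le(1+\sqrt{84})\sqrt{\frac\delta{p^3}}.$$
So $\delta\ge p^3\mathcal E_N/104$, and (S.6) gives $g\ge g_*$. ∎

### A.4 Proof of Corollary 3

The stationary density obeys the same bounds as the transition density. Hence the condition on $\pi$ in Theorem 1 holds for some $p>0$. The constants below do not depend on $N$.

Let $h$ be the distance from $s_1$ to its nearest sampled neighbor, capped at one. Comparing $b_1$ with a smooth bump of radius $h$ gives $\|b_1\|_{\mathcal H}^2\le Ch^{d-2\nu}$. Also $\mathbb P(h<u\mid s_1)\le CNu^d$ for $u\le1$. Since $2\nu-d<d$, we have $\mathbb E\operatorname{tr}K^{-1}<\infty$.

Let $f$ be $b_1$ minus its uniform mean. Since $b_1$ takes the values $0$ and $1$, the Gagliardo–Nirenberg inequality gives
$$\tfrac12\le\|f\|_\infty\le C\|f\|_{L^2}^{1-d/(2\nu)}\|f\|_{H^\nu}^{d/(2\nu)}.$$
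With the bound on $\|b_1\|_{\mathcal H}$, this implies $\operatorname{Var}_\mu(b_1)\ge h^d/C$. Given $s_1$, we have $h^d\ge1/(2CN)$ with probability at least one half. Thus $\inf_{N\ge3}\mathcal E_N>0$. For all large $N$, $g_*$ then exceeds a constant greater than one, and Theorem 1 applies. ∎

## B Gaussian features

In this section, $C$ and $O(\cdot)$ depend only on $c$.

### B.1 Mean dynamics

Given $e_t=e$, the vector of TD errors is $-ZBe+\sigma\xi$. Here $\sigma^2=\gamma^2(|e|^2-|Re|^2)$, and $\xi$ is a standard Gaussian vector independent of $Z$. In the notation of Lemma 5,
$$e_{t+1}=Fe+\alpha L^{1/2}\zeta,\qquad w=e^\top We.$$
Using $B+B^\top-B^\top B=I-\gamma^2R^\top R$, we find
$$(\alpha L)^{-1}-F^\top(\alpha L)^{-1}F=B^\top(I-\alpha L)B+I-\gamma^2R^\top R=:W_1\succeq W\succ0.\tag{S.8}$$
Thus $F^t\to0$. Summing (S.8) along the powers of $F$ gives
$$W\preceq M\preceq(\alpha L)^{-1},\qquad G\le\frac\alpha{1-\chi}.\tag{S.9}$$
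These facts do not require (4). Under (4), Lemma 5 gives $1-\chi\ge c/2$ for large $N$, so $G\le C$.

### B.2 Proof of Theorem 4

Condition on $e_t=e\ne0$. Write $\Phi=e^\top Me$, $\Phi_+=e_{t+1}^\top Me_{t+1}$ and $\omega=w/\Phi$. Then $\omega_0\le\omega\le1$ for some $\omega_0>0$ independent of $e$. Since $M=F^\top MF+W$,
$$\Phi_+/\Phi=1+(G-1)\omega+\omega U_1+\sqrt\omega\,U_2,\tag{S.10}$$
where
$$U_1=\frac{\alpha^2\zeta^\top L^{1/2}ML^{1/2}\zeta}w-G,\qquad U_2=\frac{2\alpha(Fe)^\top ML^{1/2}\zeta}{\sqrt{w\Phi}}.$$
By (S.9), $\|\alpha^2L^{1/2}ML^{1/2}\|\le1$ and $|\alpha L^{1/2}MFe|^2\le\Phi$. Lemma 5 therefore gives
$$\mathbb EU_2=0,\qquad\mathbb EU_1^2+\mathbb EU_2^2\le C/N.$$

**Convergence.** We have $\mathbb E\Phi_+/\Phi\le1-(1-G-CN^{-1/2})\omega$. If the constant in the theorem is large enough, this is bounded by a number below one. Mean square convergence follows. Markov's inequality and Borel–Cantelli give almost sure exponential convergence.

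**A negative moment.** Now assume the hypotheses of part 2. Then $cI\preceq W\preceq5I$ and $\sigma^2\ge cw/5$. Also $\alpha\ge c/2$ by (S.9). From $\|A\|_F^2\ge2\operatorname{tr}A-D$ we get
$$c\operatorname{tr}M^{-1}\le\operatorname{tr}(M^{-1}W)=D-\|M^{1/2}FM^{-1/2}\|_F^2\le2\operatorname{tr}(I-F)\le4N.$$
Given $Z$, the vector $M^{1/2}e_{t+1}$ is Gaussian. Its covariance has trace $T=\alpha^2\sigma^2\operatorname{tr}(H^\top MH)$. Since $ZH=I$, Cauchy–Schwarz gives
$$\operatorname{tr}(H^\top MH)\operatorname{tr}(ZM^{-1}Z^\top)\ge N^2.$$
As $\mathbb E\operatorname{tr}(ZM^{-1}Z^\top)=N\operatorname{tr}M^{-1}$, we obtain $\mathbb E\,T^{-1}\le C/w$.

Diagonalizing the covariance shows that $\Phi_+/T$ is at least a convex combination of variables $(\xi_j+a_j)^2$, with $\xi_j$ standard normal. Since $\sup_a\mathbb E|\xi_j+a|^{-1/2}<\infty$, Jensen's inequality yields
$$\mathbb E(\Phi_+/\Phi)^{-1/4}\le C\omega^{-1/4}.\tag{S.11}$$

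**Divergence.** Write (S.10) as $(1+x_0)(1+y)$, where $x_0=(G-1)\omega\in[0,C]$. Then $|\mathbb Ey|\le C\omega N^{-1/2}$ and $\mathbb Ey^2\le C\omega/N$.

Cauchy–Schwarz gives $U_2^2\le4(G+U_1)$, and hence $U_2^4\le8GU_2^2+16U_1^2$. Markov's inequality for $U_1^2$ and $U_2^4$ now gives
$$\mathbb P(y<-1/2)\le C\omega^2/N.$$
For $y\ge-1/2$ we have $(1+y)^{-1/16}\le1-y/16+y^2$, and the right side is positive for all $y$. On the event $y<-1/2$, we use Hölder's inequality and (S.11). Together,
$$\mathbb E(1+y)^{-1/16}\le1+C\omega N^{-1/2}+C\omega^{-1/16}(\omega^2/N)^{3/4}\le1+C\omega N^{-1/2}.$$
Also $(1+x_0)^{-1/16}\le e^{-x_0/C}$. If $G-1$ exceeds a large enough multiple of $N^{-1/2}$, then
$$\mathbb E(\Phi_+/\Phi)^{-1/16}\le e^{-\omega_0/\sqrt N}.$$
So $\mathbb E(e_t^\top Me_t)^{-1/16}$ decays exponentially. Borel–Cantelli gives almost sure exponential growth. ∎

### B.3 Proof of Lemma 5

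Rescale $\Lambda$ so that $\kappa=1$. Append $\xi$ to $Z$ as column $0$, with $\eta_0=0$ and $v_0=\sigma$. Put
$$\bar L=\operatorname{diag}(\bar l_i),\qquad Q=I-\bar L=\operatorname{diag}(q_i),\qquad\bar v=Qv,\qquad Y=Z\bar L^{1/2}/\sqrt N.$$
By homogeneity, assume $|\bar v|=1$. Since $YQ^{-1}Y^\top=K/N$, block inversion gives
$$\mathcal A=\begin{pmatrix}Q&Y^\top\\Y&0\end{pmatrix},\qquad\mathcal A^{-1}=\begin{pmatrix}\Gamma&\tilde H\\\tilde H^\top&-NK^{-1}\end{pmatrix},$$
where $\tilde H=NQ^{-1}Y^\top K^{-1}$ and $\Gamma=Q^{-1}-\tilde HYQ^{-1}$. By sign symmetry and the definition of $L$, $\mathbb E\Gamma=Q^{-1}(I-L)$.

**Step 1: moments of $\mathcal A^{-1}$.** For a $k\times m$ standard Gaussian matrix $X$ with $m\ge k\ge2$ and $j=m-k+1$, we have
$$\mathbb P\big(\|X^\dagger\|\ge t\,e\sqrt m/j\big)\le t^{-j}\qquad(t\ge1)\tag{S.12}$$
by Halko et al. (2011, Proposition A.3). We call a random quantity *bounded* if each fixed moment is $O(1)$ for large $N$.

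Since $\|\bar L\|\le1$ and $\operatorname{tr}\bar L=N$, the standard Gaussian norm bound gives $\mathbb E\|Y\|\le2$. By Gaussian concentration, $\|Y\|$ is bounded.

The numbers $t_i=\min(2\bar l_i,1)\ge\bar l_i+\bar l_iq_i$ lie in $[0,1]$ and sum to at least $m=\lfloor(1+c)N\rfloor$. So $(t_i)$ dominates a convex combination of indicators of $m$-element sets. Let $z_i$ be the columns of $Z$. The function $(t_i)\mapsto\lambda_{\min}(\sum_it_iz_iz_i^\top)^{-k}$ is convex and decreasing. Jensen's inequality and (S.12) therefore show that $\|Y^\dagger\|$ is bounded.

Let $\mathcal I=\{i:q_i<c/4\}$. By (4), $\sum_{i\notin\mathcal I}\bar l_i\ge3cN/4$. Hence $|\mathcal I|(1-c/4)\le N(1-3c/4)$, which gives $|\mathcal I|\le(1-c/2)N$. By (S.12), $\|Y_{\mathcal I}^\dagger\|$ is bounded; if $|\mathcal I|<2$, add Gaussian columns first.

For $x\in\ker Y$ we have $|x_{\mathcal I}|\le\|Y_{\mathcal I}^\dagger\|\|Y\||x_{\mathcal I^c}|$. Thus
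$$x^\top Qx\ge\frac{c\,|x|^2}{4(1+\|Y_{\mathcal I}^\dagger\|^2\|Y\|^2)}.$$
To solve $\mathcal A(x,\beta)=(f_1,f_2)$, write $x=Y^\dagger f_2+x'$ with $x'\in\ker Y$. Then $x'^\top Qx'=x'^\top(f_1-QY^\dagger f_2)$ and $\beta=(Y^\dagger)^\top(f_1-Qx)$. These relations show that $\|\mathcal A^{-1}\|$ is bounded.

**Step 2: concentration.** Define $x$, $\beta$ and $\Delta$ by
$$\mathcal A\begin{pmatrix}x\\\beta\end{pmatrix}=\begin{pmatrix}-\bar L^{1/2}\bar v\\Z\bar v/\sqrt N\end{pmatrix},\qquad\Delta=\bar v-\bar L^{1/2}x.\tag{S.13}$$
The vector $h=\bar Lv+\bar L^{1/2}x$ satisfies $h=-\Lambda Z^\top\beta/\sqrt N$ and $Zh=Zv$. Hence $h=HZv$, $\Delta=v-h$ and $Z\Delta=0$. By Step 1, $|x|$, $|\beta|$ and $|\Delta|$ are bounded.

Differentiating (S.13) gives
$$\begin{aligned}\sqrt N\,dx&=-\Gamma\bar L^{1/2}dZ^\top\beta+\tilde H\,dZ\,\Delta,\\ \sqrt N\,d\beta&=-\tilde H^\top\bar L^{1/2}dZ^\top\beta-NK^{-1}dZ\,\Delta.\end{aligned}\tag{S.14}$$
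Also $\|d\mathcal A^{-1}\|\le\|\mathcal A^{-1}\|^2\|dZ\|_F/\sqrt N$. All these functions are smooth outside an algebraic set of codimension $D-N+1\ge2$. With the moment bounds, this justifies the Gaussian Poincaré inequality and integration by parts.

For $|u|,\|A\|\le1$, the Poincaré inequality shows that each of
$$u^\top x,\qquad x^\top Ax,\qquad\tau:=\operatorname{tr}K^{-1},\qquad N^{-1}\operatorname{tr}(\bar LA\Gamma)\tag{S.15}$$
has variance $O(1/N)$. For the last two, note that each is the trace of $\mathcal A^{-1}$ against a matrix of nuclear norm at most one.

**Step 3: expectations.** Let $f=u+A'x$ with deterministic $|u|,\|A'\|\le1$. Integration by parts with (S.14) gives
$$-N^{-1/2}\,\mathbb E\,\beta^\top Zf=\mathbb E[\tau f^\top\Delta]+\frac1N\mathbb E\big[|\beta|^2\operatorname{tr}(\bar L^{1/2}A'\Gamma)\big]+O(1/N).\tag{S.16}$$
The remainder is exactly $N^{-1}\mathbb E[f^\top\bar L^{1/2}\tilde H\beta-\Delta^\top A'\tilde H\beta]$. We use (S.16) three times.

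First, take both $\bar v$ and $f$ to be the $i$th unit vector, $i\ge1$. The left side is $\mathbb Eh_i/\eta_i=l_i/\bar l_i$, and $\mathbb E\Delta_i=(1-l_i)/q_i$. With $\bar\tau=\mathbb E\tau$, (S.15) gives $l_i/\bar l_i=\bar\tau(1-l_i)/q_i+O(N^{-1/2})$. Equivalently,
$$(l_i-\bar l_i)(q_i+\bar\tau\bar l_i)=\bar l_iq_i\big(\bar\tau-1+O(N^{-1/2})\big),$$
uniformly in $i$. Since $\sum_i(l_i-\bar l_i)=0$, the right sides cannot all have the same strict sign. Therefore $\bar\tau=1+O(N^{-1/2})$, and the first assertion of the lemma follows. For general $\bar v$, that assertion gives
$$\|\mathbb E\Gamma-I\|+|\mathbb Ex|=O(N^{-1/2}).$$

Second, take $f=\bar L^{1/2}Ax$. By (S.13), the left side of (S.16) is $\mathbb E(Qx+\bar L^{1/2}\bar v)^\top Ax$. Using $Q+\bar L=I$ and (S.15),
$$\mathbb E\,x^\top Ax=\mathbb E|\beta|^2\,\frac{\operatorname{tr}(A\bar L)}N+O(N^{-1/2}).\tag{S.17}$$

Third, take $f=\Delta$. The left side of (S.16) vanishes. Applying (S.17) with $A=\bar L$,
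$$\mathbb E|\beta|^2=\mathbb E|\Delta|^2+O(N^{-1/2})=1+\mathbb E|\beta|^2\,\frac{\operatorname{tr}\bar L^2}N+O(N^{-1/2}).$$
By (4), $\mathbb E|\beta|^2=N/\operatorname{tr}(\bar LQ)+O(N^{-1/2})$.

Finally, $\zeta_i=(\bar l_i/l_i)^{1/2}(x_i-\mathbb Ex_i)$ for $i\ge1$. The quantities $\bar l_i/l_i$, $w$ and $N(1-\chi)/\operatorname{tr}(\bar LQ)$ are all $1+O(N^{-1/2})$. Thus (S.15) and (S.17) give (7). ∎

## C Proof of Theorem 6

Put $\Sigma=\sum_nF^nL^2(F^n)^\top$. By (S.8), $\operatorname{tr}(W_1\Sigma)=\operatorname{tr}L=N$. Since $W_1\succeq(1-\rho^2)I$, we have $\operatorname{tr}\Sigma\le N/(1-\rho^2)$. Also
$$W_1-W=B^\top L(I-L)B+(1-\gamma^2)I.$$
With $t_{ij}=\sum_n[(BF^n)_{ij}]^2$, it follows that
$$N(1-\chi)G=\operatorname{tr}(W\Sigma)\ge N-\sum_{i,j}l_i(1-l_i)t_{ij}l_j^2-\frac{N(1-\gamma^2)}{1-\rho^2}.\tag{S.18}$$

**Two marginal constraints.** Let $\theta=(1-\rho)/(1+\rho)$, $d_i=1-l_i+\theta$ and $\mathsf D=\operatorname{diag}(d_i)$. If $|y|\le\rho|x|$, then
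$$|x|^2-|y|^2\ge\theta(|x|+|y|)^2\ge\theta|x-y|^2.$$
Apply this with $y=\gamma Rx$ and with $y=\gamma R^\top x$. For $\tilde F=I-BL$, the computation in (S.8) gives
$$L^{-1}-F^\top L^{-1}F\succeq B^\top\mathsf DB,\qquad L^{-1}-\tilde FL^{-1}\tilde F^\top\succeq B\mathsf DB^\top.$$
Sum these along the powers of $F$ and $\tilde F$, and use $\tilde F^nB=BF^n$. The diagonal entries give
$$\sum_id_it_{ij}\le1/l_j,\qquad\sum_jt_{ij}d_j\le1/l_i.$$
So the $i$th row and the $i$th column of $f_{ij}=d_it_{ij}d_j$ both have sum at most $m_i=d_i/l_i$.

**Rearrangement.** Let $y_i=l_i^2/d_i$, which is increasing in $l_i$. For $u,v>0$, the sets $\{i:l_i>u\}$ and $\{j:y_j>v\}$ are nested. The sum of $f_{ij}$ over their product is therefore at most the sum of $m_i$ over their intersection. Integrating over $u$ and $v$,
$$\sum_{i,j}f_{ij}l_iy_j\le\sum_im_il_iy_i=N\chi.$$
Since $(1-l_i)/d_i\le1/(1+\theta)=(1+\rho)/2$, the double sum in (S.18) is at most $(1+\rho)N\chi/2$. This proves the main inequality. The last assertion follows from $(1-\gamma^2)/(1-\rho^2)\le2(1-\gamma)/(1-\rho)$. ∎

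## D Explicit thresholds, resets and damping

### D.1 Derivation of (9) and (10)

For $R=\rho I$, all matrices are diagonal. With $b=1-\gamma\rho$, summing the geometric series in (6) gives
$$G=\frac\alpha{N(1-\chi)}\sum_il_i\,\frac{b^2(1-l_i)^2+\gamma^2(1-\rho^2)}{b(2-\alpha bl_i)}.\tag{S.19}$$
Set $\rho=0$ and $\alpha=1$. Subtracting $N(1-\chi)=\sum_il_i(1-l_i)$ yields
$$N(1-\chi)(G-1)=(\gamma^2-\gamma_c^2)\sum_i\frac{l_i}{2-l_i},\qquad\gamma_c^2=\frac{\sum_il_i(1-l_i)/(2-l_i)}{\sum_il_i/(2-l_i)}.$$
This is the formula in (9). Jensen's inequality with weights $l_i/N$ gives $\sum_il_i/(2-l_i)\ge N/(2-\chi)$, which is the bound in (9).

We also have $|G-1|\ge|\gamma^2-\gamma_c^2|/2$ and $\gamma_c^2\ge(1-\chi)/2\ge c/4$. Theorem 4, applied with $c/4$, therefore locates the transition within $O(N^{-1/2})$.

For $\eta_i=i^{-a}$, Riemann sums give
$$\frac1N\sum_i\frac{\eta_i}{\eta_i+uN^{-a}}\to\int_0^\infty\frac{dx}{1+ux^a}=C_au^{-1/a}.$$
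The convergence is locally uniform in $u>0$, and so is that of the derivatives. Hence $\kappa N^a\to C_a^a$, and
$$\frac1N\sum_i\bar l_i(1-\bar l_i)\to\frac1a,\qquad\frac1N\sum_i\frac{\bar l_i}{2-\bar l_i}=\frac1N\sum_i\frac{\eta_i}{\eta_i+2\kappa}\to2^{-1/a}.$$
Thus (4) holds for large $N$. Lemma 5 allows us to replace $\bar l_i$ by $l_i$, which proves (10).

### D.2 Proof of Proposition 7

Let the rows of $Z'$ be the next states. Under (2),
$$e_{t+1}=(HZ-I)f^\star+\gamma HZ'e_t.$$
Lemma 5 with $v=Re$ and $A=L$ gives
$$\mathbb E|HZ'e|^2=|LRe|^2+\Big(\frac\chi{1-\chi}+O(N^{-1/2})\Big)\big(|(I-L)Re|^2+|e|^2-|Re|^2\big).$$
If $\chi\le1/2-C/\sqrt N$, the coefficient is at most one. Since $l_i^2+(1-l_i)^2\le1$, we get $\mathbb E|HZ'e|^2\le|e|^2$. Minkowski's inequality gives $\sqrt{\mathbb E|e_{t+1}|^2}\le\sqrt{E^\star}+\gamma\sqrt{\mathbb E|e_t|^2}$, and iterating proves the bound.

For $R=0$, the matrix $Z'$ is centered and independent of $Z$, so
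$$\mathbb E|e_{t+1}|^2=E^\star+\gamma^2\,\mathbb E\|H\|_F^2\,\mathbb E|e_t|^2.$$
Here $\mathbb E\|H\|_F^2=\chi/(1-\chi)+O(N^{-1/2})$, which exceeds one if $\chi\ge1/2+C/\sqrt N$. ∎

### D.3 Proof of Proposition 8

The first assertion follows from (S.9) and Theorem 4. For the converse, (S.19) gives
$$G\ge\frac\alpha{1-\chi}\cdot\frac{\gamma^2(1-\rho^2)}{2(1-\gamma\rho)}.$$
The last fraction tends to $(1+\rho)/2$ as $\gamma\to1$. Choose $\rho$ and then $\gamma$, depending only on $\delta$, so that it is at least $(1+\delta/2)/(1+\delta)$. Then $G\ge1+\delta/2$. Apply Theorem 4 with $c$ replaced by $\min\{c,\gamma^2(1-\rho^2)\}$. ∎
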